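# Predicting sequentially revealed observables in quantum systems of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When properties of an unknown quantum state are requested one at a time, each prediction disturbs the samples, and later requests may exploit earlier predictions. For $M$ arbitrary observables, the best known sample complexity independent of system size is $\mathcal O(\sqrt M)$, even if the analyst never reads the predictions. We prove that $\mathrm{poly}\log M$ samples suffice in this case. We then determine the cost of adaptivity up to logarithmic factors. If the analyst follows a hidden plan of queries and revises it $r$ times, arbitrarily and without notice, the sample complexity is $\tilde\Theta(\min\{r+1,\sqrt M\})$. The main tool is an inequality showing that a measurement harms all future predictions combined by at most the entropy of its outcome. Our mechanisms use quantum memory and are not claimed to be computationally efficient.

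## I. Introduction

Shadow tomography [1] is the task of estimating
$$o_t=\operatorname{tr}(O_t\rho),\qquad 1\le t\le M,$$
from samples of an $n$-qubit state $\rho$, where $\|O_t\|_\infty\le1$. Classical shadows [2] solve it with $\mathcal O(\log M)$ samples for several classes of observables. For arbitrary observables, $\mathcal O(\log^2M)$ samples are now known to suffice regardless of $n$ [3, 4], and $\mathcal O(\log^5M)$ suffice in polynomial time [5]. These three results require the whole list of observables before the first measurement.

Huang, Lewis, Huang and Preskill [6] asked whether $\mathrm{poly}\log M$ samples still suffice for arbitrarily large systems when an analyst chooses observables adaptively. They showed that the answer is yes for bounded Frobenius norm (see also [7]), while local and Pauli observables need $\Omega(\sqrt M)$ samples. Chen, O'Donnell, Pelecanos and Wright [8], improving on [9, 10], later showed that $\mathcal O(\min\{\sqrt M,\sqrt n\log M\})$ samples suffice for all observables.

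The adaptive model adds two difficulties at once. It is *sequential*, since $O_t$ must be answered before $O_{t+1}$ is seen. It also has *feedback*, since $O_{t+1}$ may depend on that answer. The first difficulty is absent for classical data, which can be reread. It is also absent for the three classes studied in [6], by the algorithms of [2, 11], and the lower bounds of [6] use only diagonal states.

For general observables, however, every answer requires a new measurement on samples that have already been disturbed. To our knowledge, no $n$-independent bound below $\sqrt M$ was known even without feedback. This leads to our central question:

> *Does answering $M$ questions in sequence wear out quantum data, or is feedback the only source of the polynomial cost? If it is feedback, how much of it can be afforded?*

We answer both parts for arbitrary observables and system sizes.

1. Without feedback, $\mathcal O(\epsilon^{-2}\log^{10}M)$ samples suffice to answer all $M$ sequentially revealed queries to error $\epsilon$. This improves the dependence on $M$ exponentially.
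2. If the analyst changes plans $r$ times, at moments hidden from the mechanism, the sample complexity at constant accuracy is $\tilde\Theta(\min\{r+1,\sqrt M\})$.

Thus the question of [6] has a positive answer for all observables exactly when the number of revisions is polylogarithmic.

The first finding is our main contribution. The second combines it with classical techniques for rounds of adaptivity [12, 13] and fingerprinting [14, 15]. From [3, 4] we borrow the use of a prior and the minimax theorem (see also [19]), measurements built from recovery maps, and the choice of the number of copies by averaging. Those works measure each sample once. Our new ingredients are an entropy bound on the effect of measuring the same samples repeatedly, and a chain of students and teachers that exploits it.

## II. The Adaptive Model

We use the game of [6]. A *mechanism* stores $\rho^{\otimes N}$ in quantum memory. In round $t$, a classical *analyst* sends the description of a Hermitian $O_t$ with $\|O_t\|_\infty\le1$, and the mechanism returns $\hat o_t\in[-1,1]$. The analyst may be randomized and may know $\rho$. The mechanism is *$(\epsilon,\delta)$-accurate* against a class of analysts if, for every $\rho$ and every analyst in the class,
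$$\Pr\Big[\max_t|\hat o_t-o_t|\le\epsilon\Big]\ge1-\delta .$$

**Definition 1 (Revisions).** An *analyst with $r$ revisions* always holds a private *plan*, which lists its queries for all remaining rounds. In each round it asks the next query on the plan. After seeing an answer, it may replace the plan by any other, chosen using the whole transcript. It does so at most $r$ times. The mechanism sees neither the plans nor the times of revision.

An analyst with $r=0$ is *non-adaptive*, and $r=M-1$ allows full adaptivity. The attack on classical shadows in [6] has $r=1$.

### A. Why a fixed plan is already difficult

A mechanism cannot measure everything before seeing the queries, since that requires dimension-dependent sample size even for one general observable [16]. Nor can it make every answer nearly certain, and hence gentle. As $o_t$ varies, the answer must change somewhere, and there it is random.

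Earlier analyses handle this disturbance in one of two ways. They add it up over all rounds, which gives $\sqrt M$ [8]. Or they bound the number of disturbing rounds by online learning of $\rho$, which introduces $n$ [8–10].

## III. Main Results

Throughout, $M\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Implied constants are universal and in particular do not depend on $n$.

### A. Non-adaptive analysts

**Theorem 1 (Sequentially revealed observables).** For every $n$, there is a mechanism that is $(\epsilon,\delta)$-accurate against all non-adaptive analysts and uses
$$N=\mathcal O\!\left(\frac{\log^{10}M\,\log(1/\delta)}{\epsilon^2}\right)$$
samples.

The dependence on $\epsilon$ is optimal already for one observable. The proof is in Appendices B and C.

### B. Analysts who revise their plans

**Theorem 2 (Upper bound).** For every $n$ and $0\le r<M$, there is a mechanism that is $(\epsilon,\delta)$-accurate against all analysts with $r$ revisions and uses
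$$N=\mathcal O\!\left(\frac{(r+1)\log^{10}M\,\log(M/\delta)}{\epsilon^2}\right)$$
samples.

**Theorem 3 (Lower bound).** For sufficiently large $n$, a mechanism that is $(\frac1{10},\frac1{10})$-accurate against all analysts with $r$ revisions needs $N>\min\{r/20,\sqrt M/60\}$ samples. This holds even for Pauli observables.

Theorem 3 is the fingerprinting attack of [6, 15] with its revisions counted. Theorem 1.3 of [8] gives an $(\epsilon,\frac1{10})$-accurate mechanism against all analysts with $\mathcal O(\sqrt M/\epsilon^2)$ samples. Together these results show that, at $\epsilon=\delta=1/10$, the optimal $n$-independent sample complexity is
$$N=\tilde\Theta\big(\min\{r+1,\sqrt M\}\big),$$
where $\tilde\Theta$ hides powers of $\log M$. Theorems 2 and 3 are proved in Appendix D.

## IV. Proof Ideas

By the minimax theorem, we may assume that the state and the hidden plan are drawn jointly from a known prior.

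### A. Disturbance as an entropy budget

Compare a block of samples that is measured repeatedly with an untouched block. A measurement whose outcome has entropy $h$ destroys at most $h$ of the block's information about the instance. Whenever a fact is revealed that the measured block predicts worse than the untouched one, the information deficit shrinks by the difference. Hence the total excess uncertainty, summed over all rounds, is at most the total entropy of the outcomes (Lemma 3).

The queries themselves may carry unbounded entropy. Because they do not depend on the outcomes, revealing them can only reduce the deficit. This is why $n$ never appears, and it is also the step that fails under feedback.

### B. A chain of students and teachers

The budget is useful if a block hears many more answers than it gives. We arrange blocks in $\mathcal O(\log M)$ levels and route each query to a random level, with probabilities doubling from one level to the next. Each level listens to the previous one and divides its own work among $k$ blocks. A block therefore hears about $k/2$ answers for each one it gives. Learning from a random subset of rounds is familiar from label-efficient prediction [20].

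Information flows in only one direction, so every block faces non-adaptive inputs. The first teacher is an oracle that knows $\rho$. It is called so rarely that it can be deleted at the end.

A constant-factor loss per level would be polynomial in $M$. To avoid it, each student *imitates* its teacher: using a recovery map, it reproduces the joint state of the teacher's answer and some untouched samples. The errors then add in Bures distance (Proposition 1).

### C. Correcting rare errors

Imitation only controls the average error, but its error is proportional to the entropy of the imitated answers. We therefore use it to produce corrections to existing predictions. If a fraction $w$ of the predictions needs correcting, the corrections have entropy $\mathcal O(w\log(2/w))$ per round. A fresh chain of polylogarithmic size then halves $w$, at the price of a slightly larger tolerance.

After $\mathcal O(\log M)$ such passes, with high probability no error remains (Proposition 2). Moving a cutoff while alarms become rarer also appears, for known lists, in [5].

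## V. Outlook

Up to logarithmic factors, quantum samples can be reused as often as classical ones against analysts with a given number of revisions. Three questions remain open.

First, our mechanism comes from a minimax argument. Can it be made efficient for observables given by circuits, as [5] does for known lists?

Second, we have not optimized the exponent $10$. What is the right power of $\log M$?

Third, a classical union bound protects against any analyst who selects queries adaptively from a hidden list of $K$ candidates, using $\mathcal O(\log K)$ samples. Our proof does not cover this case, since the order of revelation then depends on the outcomes. Do $\mathrm{poly}\log K$ quantum samples suffice?

## Appendix A: Preliminaries

### 1. Priors and composition

Fix a finite set $\mathcal N$ of observables and a finite set $\mathcal G$ of answers. An *instance* is a tuple $(\rho,O_1,\dots,O_M)$ with $O_t\in\mathcal N$. A run *fails* if some answer has error greater than $\epsilon$.

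**Lemma 1.** Suppose that for every finitely supported distribution on instances, some $N$-sample mechanism with answers in $\mathcal G$ fails with probability at most $\delta$. Then a single $N$-sample mechanism fails with probability at most $\delta$ on every instance.

*Proof.* A mechanism defines operators $E_t=E(\hat o_{\le t}|O_{\le t})\ge0$ on the $N$ samples, with
$$E_0=\mathbb I,\qquad\sum_{\hat o_t\in\mathcal G}E(\hat o_{\le t}|O_{\le t})=E(\hat o_{<t}|O_{<t}),$$
such that the answers $\hat o_{\le t}$ have probability $\operatorname{tr}(E_t\rho^{\otimes N})$. Conversely, any such family is realized by applying the Kraus operators $E_t^{1/2}E_{t-1}^{-1/2}$ in round $t$. Here the inverse is taken on the support of $E_{t-1}$, which contains both the memory state and the support of $E_t$.

These families form a compact convex set, and the failure probability on an instance is linear on it. By the minimax theorem, for every finite set of instances there is a family that fails with probability at most $\delta$ on each of them. Each instance imposes a closed condition, so compactness gives one family that works for all instances. ∎

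In Appendices B and C, $X$ is a finitely supported random variable that determines the state and all inputs. A *procedure* receives its inputs one round at a time. It may depend on the law of $X$, but it does not see $X$. On inputs of probability zero it acts arbitrarily.

**Remark 1 (Composition).** Suppose a first procedure uses its own samples and receives nothing from a second procedure. When designing the second, we may append all coins and outputs of the first to $X$. Conditioned on the enlarged variable, the remaining samples are still independent copies of the state. The two procedures can run concurrently, provided the second uses each output only after it has been produced.

### 2. Entropy, fidelity and recovery

We write $H$ and $I$ for von Neumann entropy and mutual information, in nats. Let
$$F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1,\qquad\beta(\sigma,\tau)=\sqrt{2-2F(\sigma,\tau)} .$$
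The Bures distance $\beta$ is a metric and contracts under channels, and $\beta^2$ is jointly convex. Contraction under a two-outcome measurement gives $|\sqrt{\operatorname{tr}E\sigma}-\sqrt{\operatorname{tr}E\tau}|\le\beta(\sigma,\tau)$ for $0\le E\le\mathbb I$. Hence
$$\operatorname{tr}E\tau\le2\operatorname{tr}E\sigma+2\beta^2(\sigma,\tau).\tag{A1}$$

We use the following form of the Fawzi–Renner theorem [17].

**Theorem 4 (Universal recovery [18]).** For every state $\omega_{ZB}$ there is a channel $\mathcal R$ from $B$ to $ZB$ with $\mathcal R(\omega_B)=\omega_{ZB}$, such that every extension $\omega_{ZBR}$ satisfies
$$-2\ln F\big(\omega_{ZBR},\mathcal R(\omega_{BR})\big)\le I(Z;R|B).$$

**Lemma 2 (Imitating one label).** Consider a state $\omega$ of classical registers $K,Z$ and quantum registers $B,R$. There is a POVM on $B$, depending on $K$, whose outcome $\hat Z$ has the same law as $Z$ and satisfies
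$$\beta^2(\omega_{KZR},\omega_{K\hat ZR})\le I(Z;R|BK).$$

*Proof.* For each value of $K$, apply Theorem 4 to the conditional state, measure the recovered register $Z$ in its classical basis, and discard $B$. The outcome has the right law because $\mathcal R(\omega_B)=\omega_{ZB}$. Contraction and $2-2F\le-2\ln F$ give the bound for each value of $K$. The two states have the same marginal on $K$, so $\beta^2$ is the average of its conditional values. ∎

## Appendix B: Sequential Imitation

### 1. The entropy budget

To *measure and record* a POVM $\{E_w\}$ means to apply the channel
$$\tau\mapsto\sum_w|w\rangle\langle w|\otimes\sqrt{E_w}\,\tau\sqrt{E_w}$$
and keep both registers as memory.

**Lemma 3 (Entropy budget).** Let $A$ be a quantum system whose state is determined by $X$, and let $Y_1,\dots,Y_S$ be functions of $X$. Put $B_0=A$. Obtain $B_s$ from $B_{s-1}$ by measuring and recording a POVM determined by $Y_{\le s}$, with outcome $W_s$. Define
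$$d_s=H(Y_s|B_{s-1}Y_{<s})-H(Y_s|AY_{<s}),$$
where the second term is evaluated in the unmeasured state. Then every $d_s\ge0$, and
$$\sum_sd_s\le\sum_sH(W_s|Y_{\le s}).$$

*Proof.* The memory $B_s$ is obtained from $A$ by a channel controlled by $Y_{\le s}$. By data processing, $d_s\ge0$ and
$$G_s:=H(X|B_sY_{\le s})-H(X|AY_{\le s})\ge0 .$$
Also $G_0=0$. Since $Y_s$ is a function of $X$, the chain rule gives
$$G_{s-1}=d_s+H(X|B_{s-1}Y_{\le s})-H(X|AY_{\le s}).$$
Therefore
$$d_s=G_{s-1}-G_s+\big[H(X|B_sY_{\le s})-H(X|B_{s-1}Y_{\le s})\big].\tag{B1}$$

To bound the bracket, write
$$H(X|BY_{\le s})=H(X|Y_{\le s})+H(B|X)-H(B|Y_{\le s}).$$
For fixed $Y_{\le s}$, step $s$ is an isometry followed by dephasing of the record. Hence $H(B_s|Y_{\le s})\ge H(B_{s-1}|Y_{\le s})$.

For fixed $X$, let $\tau$ be the state of $B_{s-1}$ and let $q_w=\operatorname{tr}E_w\tau$. The state of $B_s$ has entropy
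$$H(q)+\sum_wq_w\,H\big(\sqrt{E_w}\,\tau\sqrt{E_w}/q_w\big).$$
The operator $\sqrt{E_w}\,\tau\sqrt{E_w}$ has the same nonzero spectrum as $\sqrt\tau E_w\sqrt\tau$, and the latter operators sum to $\tau$. By concavity, the sum over $w$ is at most $H(\tau)$, as in Lindblad's inequality [21]. Thus
$$H(B_s|X)\le H(B_{s-1}|X)+H(W_s|X).$$

The bracket in (B1) is therefore at most $H(W_s|X)\le H(W_s|Y_{\le s})$. Summing over $s$ and using $G_S\ge0$ proves the lemma. ∎

### 2. The chain of students and teachers

Let $X$ determine a state $\sigma_X$, inputs $Q_1,\dots,Q_M$, and labels $Z_1,\dots,Z_M$. We call a copy of $\sigma_X$ a *unit*. Let $R$ be an extra unit that is used only in the analysis.

**Proposition 1 (Sequential imitation).** For all integers $J,k\ge1$, there is a procedure using at most $Jk^2$ units with the following properties. In round $t$ it receives $Q_t$ and outputs $\hat Z_t$. In each round, independently with probability $2^{-J}$, it asks an oracle for $Z_t$. The joint states $\omega_t$ of $(Q_t,Z_t,R)$ and $\hat\omega_t$ of $(Q_t,\hat Z_t,R)$ satisfy
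$$\sum_t\beta^2(\omega_t,\hat\omega_t)\le\frac{3J^2}{k}\,\mathsf H,\qquad\text{where }\ \mathsf H=\sum_tH(Z_t).$$

*Proof.* **The levels.** Level $0$ is the oracle, which outputs $Z_t$. Each level $\ell=1,\dots,J$ consists of $k$ blocks, each holding fewer than $k$ units. Set $p_0=2^{-J}$ and $p_\ell=2^{\ell-1-J}$. These numbers sum to one, and $p_\ell\le2p_{\ell-1}$.

In each round we draw a *speaker* using fresh randomness. It is the oracle with probability $p_0$, and each block of level $\ell$ with probability $p_\ell/k$. The speaker produces $\hat Z_t$. This output is shown to the next level and to no other level.

Let $\omega_t^\ell$ be the state of $(Q_t,\hat Z_t,R)$ conditioned on the speaker of round $t$ being in level $\ell$. Thus $\omega_t^0=\omega_t$. We construct the levels in increasing order so that:

- (a) conditioned on level $\ell$ speaking in round $t$, the output $\hat Z_t$ has the law of $Z_t$;
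- (b) $\sum_t\beta^2(\omega_t^{\ell-1},\omega_t^\ell)\le3\mathsf H/k$ for $\ell\ge1$.

Property (a) holds for level $0$. Assume the levels below $\ell$ have been built, and fix one block of level $\ell$.

**The block's inputs.** Let $X'$ consist of $X$, all the speakers, and all outputs of levels below $\ell$. Those levels receive nothing from level $\ell$ or above, so Remark 1 applies.

Set $e_t=\mathsf{listen}$ if level $\ell-1$ speaks in round $t$, $e_t=\mathsf{speak}$ if our block speaks, and $e_t=\mathsf{idle}$ otherwise. Let $T_t=\hat Z_t$ if $e_t=\mathsf{listen}$, and let $T_t$ be a blank symbol otherwise. The block's classical view in round $t$ is
$$K_t=(Q_{\le t},e_{<t},T_{<t}).$$
All of these variables are functions of $X'$. We write $H_t$ and $I_t$ for entropies conditioned on the event $e_t=\mathsf{listen}$. By (a) for level $\ell-1$, we have $H_t(T_t)=H(Z_t)$.

**The block's size.** Let $A_1,\dots,A_k$ be unmeasured units. Given $X'$, they and $R$ are independent and identical. The chain rule gives
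$$\sum_{m=0}^{k-1}I_t(T_t;R\,|\,A_1\cdots A_mK_t)=I_t(T_t;A_1\cdots A_k\,|\,K_t)\le H(Z_t).$$
Summing over $t$, we find an $m<k$ for which $A=A_1\cdots A_m$ satisfies
$$\sum_tI_t(T_t;R\,|\,AK_t)\le\mathsf H/k.\tag{B2}$$
The block starts with memory $A$.

**The block's measurements.** We define these by induction on $t$. Let $B^{(t)}$ be the memory at the start of round $t$. Apply Lemma 2 to the state of $(K_t,T_t,B^{(t)},R)$ conditioned on $e_t=\mathsf{listen}$. When $e_t=\mathsf{speak}$, the block measures and records the resulting POVM and outputs the outcome. Otherwise it leaves its memory alone.

The speaker of round $t$ is drawn independently of $(K_t,B^{(t)},R)$. So these registers have the same joint state conditioned on $\mathsf{speak}$ as conditioned on $\mathsf{listen}$. By Lemma 2, the block's output has the law of $Z_t$, which proves (a).

Let $\omega_t'$ be the state of $(Q_t,\hat Z_t,R)$ conditioned on $e_t=\mathsf{speak}$. Lemma 2 and contraction give
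$$\begin{aligned}
\beta^2(\omega_t^{\ell-1},\omega_t')
&\le H_t(T_t|B^{(t)}K_t)-H_t(T_t|B^{(t)}RK_t)\\
&\le H_t(T_t|B^{(t)}K_t)-H_t(T_t|ARK_t)\\
&=\Delta_t+I_t(T_t;R|AK_t),
\end{aligned}\tag{B3}$$
where $\Delta_t=H_t(T_t|B^{(t)}K_t)-H_t(T_t|AK_t)$. The second inequality holds because $B^{(t)}$ is obtained from $A$ by a channel controlled by $K_t$.

**Bounding the disturbance.** Apply Lemma 3 to $X'$, with $Y_{2t-1}=(Q_t,e_t)$ and $Y_{2t}=T_t$. The measurement is trivial except at steps $2t-1$ with $e_t=\mathsf{speak}$.

We have $Y_{<2t}=(K_t,e_t)$. The variable $T_t$ is blank unless $e_t=\mathsf{listen}$, and in that case the memory is not measured in round $t$. Hence $d_{2t}=p_{\ell-1}\Delta_t$. Since the block's output has the law of $Z_t$,
$$H(W_{2t-1}|Y_{\le2t-1})\le H(W_{2t-1}|e_t)=\frac{p_\ell}{k}H(Z_t).$$
Dropping the nonnegative terms $d_{2t-1}$, Lemma 3 yields
$$\sum_t\Delta_t\le\frac{p_\ell}{p_{\ell-1}}\cdot\frac{\mathsf H}{k}\le\frac{2\mathsf H}{k}.$$
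With (B2) and (B3), this gives $\sum_t\beta^2(\omega_t^{\ell-1},\omega'_t)\le3\mathsf H/k$. The state $\omega_t^\ell$ is the average of $\omega_t'$ over the $k$ blocks, so convexity proves (b).

**Conclusion.** By (b), the triangle inequality and Minkowski's inequality,
$$\Big(\sum_t\beta^2(\omega_t,\omega_t^\ell)\Big)^{1/2}\le\ell\sqrt{3\mathsf H/k}.$$
Since $\hat\omega_t=\sum_\ell p_\ell\omega_t^\ell$, convexity completes the proof. ∎

## Appendix C: Non-Adaptive Analysts

### 1. Halving the error of every prediction

**Proposition 2.** Let $0<\alpha\le1$ and $0<\gamma\le1/2$. Let $X$ determine an instance and numbers $h_1,\dots,h_M$ with $|h_t-o_t|\le2\alpha$ for all $t$. There is a procedure that uses $\mathcal O(\alpha^{-2}\log^{10}(M/\gamma))$ samples and no oracle, receives $(O_t,h_t)$ in round $t$, and outputs $g_t$ in that round, such that
$$\Pr\Big[\max_t|g_t-o_t|>\alpha\Big]\le\gamma .$$

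*Proof.* **Parameters.** Set
$$L=\Big\lceil\log_2\frac{2M}\gamma\Big\rceil,\quad J=2L,\quad k=48J^2(L+3),\quad u=\frac\alpha{2L},\quad\nu=\Big\lceil\frac{64}{u^2}\Big\rceil .$$
A unit is $\rho^{\otimes\nu}$. For $0\le j\le L$, define a tolerance and a weight function by
$$\theta_j=\alpha/2+ju,\qquad f_j(x)=\min\{1,e^{4(x-\theta_j)/u}\}.$$
The function $f_j$ is nondecreasing, and $\ln f_j$ is $(4/u)$-Lipschitz. Also $f_{j+1}(x)=e^{-4}f_j(x)$ for $x\le\theta_j$.

**The passes.** We first allow oracle calls. Start with $g_t^0=h_t$. For $j=0,\dots,L-1$, pass $j$ turns the predictions $g^j_t$ into $g_t^{j+1}$ using fresh samples. By Remark 1, we may include the outputs of earlier passes in $X$ and run all passes concurrently.

Choose $z_t\in\{-4,\dots,4\}$ with $|h_t+z_t\alpha/2-o_t|\le\alpha/4$. The inputs and labels of pass $j$ are
$$Q_t=(O_t,h_t,g_t^j),\qquad Z_t=\begin{cases}\bot&\text{if }|g_t^j-o_t|\le\theta_j,\\ z_t&\text{otherwise.}\end{cases}$$
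Define the update rule $U(Q_t,\bot)=g_t^j$ and $U(Q_t,z)=h_t+z\alpha/2$. Run Proposition 1 and set $g_t^{j+1}=U(Q_t,\hat Z_t)$.

We prove by induction that
$$\Phi_j:=\sum_t\mathbb E\,f_j(|g_t^j-o_t|)\le M2^{-j}.\tag{C1}$$
This holds for $j=0$ because $f_0\le1$. Assume it for some $j<L$.

**The labels have little entropy.** Let $w_t=\Pr[Z_t\ne\bot]$. Since $f_j=1$ above $\theta_j$, we have $\sum_tw_t\le M2^{-j}$. A label takes nine values besides $\bot$, so $H(Z_t)\le w_t\ln(9e/w_t)$. This function of $w_t$ is concave and increasing on $[0,1]$. Hence
$$\sum_tH(Z_t)\le M2^{-j}\ln(9e\,2^j)\le M2^{-j}(L+3).$$
By Proposition 1 and the choice of $k$,
$$\sum_t\beta^2(\omega_t,\hat\omega_t)\le M2^{-j}/16.\tag{C2}$$

**The true labels reduce the weight.** The ideal error $x_t=|U(Q_t,Z_t)-o_t|$ is at most both $\theta_j$ and $|g_t^j-o_t|$. Therefore
$$\sum_t\mathbb E\,f_{j+1}(x_t)\le e^{-4}\Phi_j.\tag{C3}$$

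**The imitated labels do almost as well.** Consider the following test on a triple $(Q_t,z,R)$. Measure $O_t$ on each of the $\nu$ samples in $R$, let $\bar o$ be the mean outcome, and accept with probability $f_{j+1}(|U(Q_t,z)-\bar o|)$. Let $\pi_t$ and $\hat\pi_t$ be its acceptance probabilities on $\omega_t$ and $\hat\omega_t$.

Put $\xi=|\bar o-o_t|/u$. Given $X$, the variable $\xi$ is independent of $Z_t$ and $\hat Z_t$. The outcomes lie in $[-1,1]$, so Hoeffding's lemma gives
$$\mathbb E[e^{4\xi}|X]^2\le\mathbb E[e^{8\xi}|X]\le2e^{32/(\nu u^2)}\le2\sqrt e<4 .$$
Thus $\mathbb E[e^{4\xi}|X]\le2$, and $\mathbb E[e^{-4\xi}|X]\ge1/2$ by Jensen's inequality. Replacing $o_t$ by $\bar o$ changes $f_{j+1}$ by a factor between $e^{-4\xi}$ and $e^{4\xi}$. With (C3), this gives
$$\sum_t\pi_t\le2e^{-4}\Phi_j,\qquad\sum_t\hat\pi_t\ge\Phi_{j+1}/2 .$$
By (A1) and (C2),
$$\Phi_{j+1}\le4\sum_t\pi_t+4\sum_t\beta^2(\omega_t,\hat\omega_t)\le\Big(8e^{-4}+\frac14\Big)M2^{-j}\le M2^{-j-1}.$$
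This proves (C1).

**Removing the oracle.** Output $g_t=g_t^L$. Since $\theta_L=\alpha$, the probability that some error exceeds $\alpha$ is at most $\Phi_L\le M2^{-L}\le\gamma/2$.

The probability that any pass ever calls its oracle is at most $LM2^{-2L}\le\gamma/2$. Replace every oracle answer by $\bot$. The resulting procedure needs no oracle, and it behaves identically whenever no call is made. Its failure probability is therefore at most $\gamma$.

The number of samples is at most $L\cdot Jk^2\cdot\nu=\mathcal O(L^{10}/\alpha^2)$. ∎

### 2. Proof of Theorem 1

Let $\mathcal N$ be a finite $(\epsilon/2)$-net, in operator norm, of the Hermitian operators of norm at most one. Replace each query by a nearest element of $\mathcal N$. It suffices to answer these queries to error $\epsilon'=\epsilon/2$. The size of $\mathcal N$ will not affect the sample count.

Fix a finitely supported prior on instances. As in [3], we improve the accuracy in steps. Let $S=\lceil\log_2(1/\epsilon')\rceil$, and set
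$$\alpha_s=2^{s-1}\epsilon',\qquad\gamma_s=2^{-s}/10 .$$
The predictions $h_t=0$ have error at most $1\le2\alpha_S$. Apply Proposition 2 with $(\alpha_s,\gamma_s)$ for $s=S,S-1,\dots,1$. Each application uses fresh samples and takes the previous outputs as its $h_t$.

Design each application for the law of the enlarged variable $X$ conditioned on the success of the earlier applications. Under that law the hypothesis of Proposition 2 holds. By Remark 1, all applications run concurrently. The total failure probability is at most $\sum_s\gamma_s\le1/10$, and the number of samples is
$$\sum_{s\ge1}\mathcal O\big(4^{-s}\epsilon^{-2}(s+\log M)^{10}\big)=\mathcal O(\epsilon^{-2}\log^{10}M).$$

Clip the final answers to $[-1,1]$. They lie in a finite set that does not depend on the prior. Lemma 1 then gives one mechanism that fails with probability at most $1/10$ on every instance.

Finally, run $\mathcal O(\log(1/\delta))$ independent copies of this mechanism and report the median in each round. On a fixed instance, with probability at least $1-\delta$, a majority of the copies are accurate in all rounds. In that case every median is accurate. A randomized non-adaptive analyst is a mixture of fixed lists, so the theorem follows. ∎

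## Appendix D: Analysts Who Revise Their Plans

### 1. Upper Bound

The construction adapts the algorithm for rounds of adaptivity in [12], with the counting argument of [13]. Theorem 1 takes the place of empirical means.

*Proof of Theorem 2.* **The mechanism.** Use $r+2$ mechanisms from Theorem 1, each with accuracy $\epsilon/3$ and its own samples. One is a *monitor*, with failure probability $\delta/(2(M+1)^r)$. The other $r+1$ are *workers*, each with failure probability $\delta/(2(r+1))$. The total sample count is as claimed.

The first worker is activated in round $1$. In each round, send the query to the monitor and to the active worker. If their answers differ by at most $2\epsilon/3$, release the worker's answer. Otherwise retire that worker, activate the next one, send it the query, and release its answer. Abort if no worker is left.

**Seeds.** Fix $\rho$. The $r+2$ mechanisms hold independent samples and exchange only classical messages. For the analysis, each can therefore be represented as a deterministic function of its queries so far and an independent random seed.

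**The monitor is accurate.** Fix the seeds of the analyst and the workers. For $S\subseteq[M]$ with $|S|\le r$, let $\mathcal L_S$ be the list of queries asked when the monitor is ignored and workers are replaced exactly in the rounds of $S$. These lists do not depend on the monitor's seed, and there are at most $(M+1)^r$ of them.

By a union bound, with probability at least $1-\delta/2$ the monitor is accurate on all of these lists. The queries actually asked form a prefix of one of them. So the monitor is accurate throughout the real interaction.

**The workers last.** Call a worker *good* if its seed gives accurate answers on the plan in force at its activation, starting from the current query. That plan is independent of its seed. So with probability at least $1-\delta/2$, all activated workers are good.

On these two events, a worker can be retired only after a revision made since its activation. There are therefore at most $r$ retirements, and no abort. Each released answer is either within $2\epsilon/3$ of the monitor's answer or is the first answer of a good worker. In both cases its error is at most $\epsilon$. ∎

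### 2. Lower Bound

We use the one-time-pad encoding of [6], the tracing strategy of [15], and the form of the fingerprinting identity in [22].

*Proof of Theorem 3.* Clearly $N\ge1$. Suppose that $r\ge d:=20N$ and $M\ge M_0:=(60N)^2$. We derive a contradiction using $2dM_0$ qubits and $M_0$ rounds. Any further qubits are in $|0\rangle$, and any further queries are the identity.

**Defining the density matrix.** Draw independent uniform signs $s_{t,i}$ for rounds $t\le M_0$ and users $i\le d$. Each pair $(t,i)$ has two qubits. In the basis string of user $i$, the pair $(t,i)$ is $01$ if $s_{t,i}=1$ and $10$ otherwise, and all pairs belonging to other users are $00$. Let $\rho$ be the uniform mixture of these $d$ strings.

For $v\in\{\pm1\}^d$, let $P_t(v)$ be the Pauli observable that, for each $i$, applies $Z$ to the first qubit of $(t,i)$ if $v_i=1$ and to the second qubit otherwise. Its value on user $i$ is $v_is_{t,i}$.

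Since $\rho$ is diagonal, we may regard the samples as the strings of $N$ random users. Let $\mathcal I$ be the set of these users.

**Defining the analyst.** In advance, draw independent $p_t$ uniform in $[-1,1]$ and, given these, independent signs $c_{t,i}$ with mean $p_t$. All users start *active*, with score zero.

In round $t$, ask $P_t(v)$, where $v_i=s_{t,i}c_{t,i}$ for active users and $v_i=1$ for the others. Then add $\hat o_t(c_{t,i}-p_t)$ to the score of each active user $i$. Deactivate every user whose score has reached $\tau=5\sqrt{M_0}$.

The analyst's plan is the list that would result if no further user were deactivated. It is revised at most $d\le r$ times. The mechanism is thus accurate for each choice of the signs $s_{t,i}$, and we now average over them.

**What an answer can depend on.** Condition on the samples and on all variables of earlier rounds. For active $i\notin\mathcal I$, the sign $s_{t,i}$ is still uniform. So these entries $v_i$ are jointly independent of $(p_t,c_t)$. Hence $\hat o_t$ is a randomized function of the $c_{t,i}$ with $i\in\mathcal I$ active.

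**Few users are deactivated.** For $i\notin\mathcal I$, the score is therefore a martingale whose increments have second moment at most one. By Kolmogorov's inequality, it reaches $\tau$ with probability at most $M_0/\tau^2=1/25$. So in every round, the expected fraction of inactive users is at most $N/d+1/25<1/10$.

An active user contributes $c_{t,i}/d$ to $o_t$. An inactive user contributes $s_{t,i}/d$, which is independent of $p_t$. Thus
$$\mathbb E[o_tp_t]\ge\frac9{10}\,\mathbb E[p_t^2]=\frac3{10}.$$
We have $|\hat o_t-o_t|\le1/10$ except with probability $1/10$, and $|\hat o_t-o_t|\le2$ always. Therefore
$$\mathbb E[\hat o_tp_t]\ge\frac3{10}-\frac1{10}\,\mathbb E|p_t|-\frac2{10}=\frac1{20}.\tag{D1}$$

**The sampled users' scores grow.** Under the conditioning above, let $\psi(p)=\mathbb E[\hat o_t\,|\,p_t=p]$. Differentiating the product distribution of the signs gives
$$\mathbb E\Big[\hat o_t\sum_{i\in\mathcal I\text{ active}}(c_{t,i}-p)\,\Big|\,p_t=p\Big]=(1-p^2)\,\psi'(p).$$
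By integration by parts, the average of the right side over $p$ is $2\,\mathbb E[p_t\psi(p_t)]$. By (D1), the expected total score of the users in $\mathcal I$ grows by at least $1/10$ per round. It ends at no less than $M_0/10=360N^2$.

**Conclusion.** No score ever exceeds $\tau+2$. So the total score of the users in $\mathcal I$ is at most $N(\tau+2)=300N^2+2N<360N^2$, a contradiction. ∎
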